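# Covariance Matrices with Decay at Unknown Lags

Claude

*Autonomous unpublished manuscript*

Xue and Zou (2012) proposed to regularize a sample covariance matrix twice, first discarding whole diagonals and then discarding single entries. The proposal suggests a model in which most diagonals are small but the large ones may sit anywhere. We ask what it costs not to know where they are. We find the minimax rate for every summable decay sequence, under both the spectral norm and the matrix $\ell_1$ norm. Under the spectral norm the cost is one additive term, whose size is governed by the additive structure of the integers. We then show that neither double thresholding nor any efficient statistical query algorithm attains this rate.

## 1. Lag Decay Spaces

We observe $n$ independent $N_p(0,\Sigma)$ vectors with sample covariance matrix $\Sigma^*=(\sigma^*_{ij})$. We assume that $\log p\le n\le p$ and that $p$ is sufficiently large, and we write $\lambda=\sqrt{\log p/n}$.

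Suppose that $|\sigma_{ij}|\le M|i-j|^{-\alpha-1}$. Cai, Zhang and Zhou (2010) showed that tapering has squared spectral risk $O(n^{-2\alpha/(2\alpha+1)}+\lambda^2)$. If the decay holds only after each column is sorted separately, then $\Sigma$ lies in a weak $\ell_q$ ball. There the optimal rate is the slower thresholding rate $\lambda^{2\alpha/(\alpha+1)}$, under both norms (Cai and Zhou (2012a,b)). Xue and Zou (2012) found the corresponding $\ell_1$ rates for geometric decay.

Between these two cases lies the one in which the *diagonals* are sorted. Put $\bar\sigma_h=\max_i|\sigma_{i,i+h}|$ for $1\le h<p$, and let $\bar\sigma_{[1]}\ge\bar\sigma_{[2]}\ge\cdots$ be the ordered values. Let $b_1\ge\cdots\ge b_{p-1}\ge0$ satisfy $\sum_kb_k\le M_0$; the sequence may depend on $n$ and $p$. Define the spaces with known and unknown lags by

$$\mathcal K(b)=\{\Sigma:\bar\sigma_k\le b_k\ \forall k,\ \max_i\sigma_{ii}\le\rho\},\qquad \mathcal U(b)=\{\Sigma:\bar\sigma_{[k]}\le b_k\ \forall k,\ \max_i\sigma_{ii}\le\rho\}.$$

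The space $\mathcal U(b)$ describes nonstationary series with echoes at unknown delays. Model 4 of Xue and Zou (2012), with its second band at lag $p/2$, is an example. Set

$$R(b)=\lambda^2+\min_{0\le k<p}\Big\{\frac kn+\Big(\sum_{j>k}b_j\Big)^2\Big\},\qquad \kappa=\max_k\,k\min\Big(\frac{b_k}{\lambda},1\Big).$$

**Theorem 1.** *With constants depending only on $\rho$ and $M_0$,*

$$\inf_{\hat\Sigma}\sup_{\mathcal K(b)}\mathrm E\|\hat\Sigma-\Sigma\|_2^2\asymp R(b),\tag{1.1}$$

$$\inf_{\hat\Sigma}\sup_{\mathcal U(b)}\mathrm E\|\hat\Sigma-\Sigma\|_2^2\asymp R(b)+\frac{\kappa\log p}{n},\tag{1.2}$$

$$\inf_{\hat\Sigma}\sup_{\mathcal U(b)}\mathrm E\|\hat\Sigma-\Sigma\|_1^2\asymp\Big(\lambda+\sum_k\min(b_k,\lambda)\Big)^2.\tag{1.3}$$

*Simple thresholding attains* (1.3).

The main result is (1.2). Rate (1.1) is included as a benchmark; rates of this form appear in Cai, Zhang and Zhou (2010) and, for general decay, in Al-Ghattas et al. (2024). Table 1 lists three cases.

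Table 1. Minimax squared risks. In the last row $\beta\le\lambda$ and $s\beta\le M_0$.

| $b_k$ | $\mathcal K(b)$, spectral | $\mathcal U(b)$, spectral | $\mathcal U(b)$, $\ell_1$ |
|---|---|---|---|
| $Mk^{-\alpha-1}$ | $n^{-\frac{2\alpha}{2\alpha+1}}+\lambda^2$ | $n^{-\frac{2\alpha}{2\alpha+1}}+\lambda^{\frac{2\alpha+1}{\alpha+1}}$ | $\lambda^{\frac{2\alpha}{\alpha+1}}$ |
| $M\eta^k$ | $\lambda^2$ | $\lambda^2\log(e/\lambda)$ | $\lambda^2\log^2(e/\lambda)$ |
| $\beta I(k\le s)$ | $\lambda^2+\min(s/n,s^2\beta^2)$ | $\lambda^2+\min(s/n,s^2\beta^2)+s\beta\lambda$ | $\lambda^2+s^2\beta^2$ |

The last column is also the spectral bound that thresholding supplies, and we know of no better one for $\mathcal U(b)$ in earlier work. Levina and Vershynin (2012) treat a known pattern of entries. Xiao and Wu (2012) and Maly et al. (2021) allow unknown lags, but they assume stationarity and average along each diagonal.

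For polynomial decay, Theorem 1 shows that the tapering rate can be attained without knowing the lags, and with no logarithmic loss, whenever

$$\log p=O\big(n^{1/(2\alpha+1)^2}\big).$$

If $\log p=o(n)$, this condition is also necessary. For geometric decay, unknown lags always cost a factor of order $\log(en/\log p)$.

The reason is an inequality for random matrices. Let $Z$ be a $p\times p$ matrix of independent standard normal variables. For a set $S$ of integers, let $Z_S$ keep the entries with $j-i\in S$ and set the others to zero. A union bound over $|S|\le s$ gives $\max_S\|Z_S\|_2=O(\sqrt{s\log p})$. Proposition 1 in the Appendix shows that spread-out vectors cannot exploit the choice of $S$ in this way:

$$\mathrm E\max_{|S|\le s}\ \sup_{\substack{\|u\|_2,\|v\|_2\le1\\ \|u\|_\infty,\|v\|_\infty\le\delta}}u^TZ_Sv\le C\sqrt{s+(1+s\delta^2)\log p}.\tag{1.4}$$

If many rows and columns interact through few lags, their positions satisfy many equations $j-i=h$. Only the free parameters of this linear system cost $\log p$ each.

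## 2. Can the Gain Be Computed?

The estimator that attains (1.2) uses $b$ and searches over the whole parameter space. The double thresholding estimator is much simpler. Its entries are

$$\hat\sigma^{double}_{ij}=\sigma^*_{ij}\,I\big(\max_l|\sigma^*_{l,l+j-i}|\ge\lambda_1\big)\,I(|\sigma^*_{ij}|\ge\lambda_2).$$

We also consider the statistical query algorithms of Feldman et al. (2017). Such an algorithm adaptively submits functions $f:\mathbb R^p\to[0,1]$. If $\bar f=\mathrm E_\Sigma f$, any number within $\max\{1/n,\sqrt{\bar f(1-\bar f)/n}\}$ of $\bar f$ is an admissible answer.

**Theorem 2.** *Let $b_k=Mk^{-\alpha-1}$, with $M,\alpha>0$ fixed.*

(i) *With the best deterministic thresholds,*

$$\inf_{\lambda_1,\lambda_2}\sup_{\mathcal U(b)}\mathrm E\|\hat\Sigma_{double}-\Sigma\|_2^2\asymp\Big(\frac{\log p}n\Big)^{\alpha/(\alpha+1)}.$$

(ii) *Fix $c_0,\epsilon_0>0$ and let $n$ be sufficiently large. For every randomized algorithm making at most $p^{c_0}$ statistical queries, there are $\Sigma\in\mathcal U(b)$ and admissible answers for which $\mathrm E\|\hat\Sigma-\Sigma\|_2^2\ge n^{-\alpha/(\alpha+1)-\epsilon_0}$.*

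Thus, when $p$ is polynomial in $n$, the minimax exponent is that of tapering, while these procedures cannot improve on the exponent of simple thresholding. This is a worst-case statement, and it does not conflict with the gains that Xue and Zou observed for particular matrices. Part (ii) concerns a restricted model of computation, so for general polynomial-time algorithms it is evidence and not proof. The gap resembles the one in sparse principal component analysis (Berthet and Rigollet (2013)). A spike with uniformly random support occupies too many lags for our purpose, so we place the spike on a random generalized arithmetic progression.

## Appendix

Write $L=\log p$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Theorem 3.1 of Bandeira and van Handel (2016) gives, for each fixed $S$,

$$\mathrm E\|Z_S\|_2\le C\sqrt{|S|+L}.\tag{A.1}$$

Call a vector *dyadic* if its Euclidean norm is at most one and its nonzero entries have the form $\pm2^{-r}$ with integer $r$. Round the magnitudes of a unit vector $u$ down to powers of two. Then $u/2$ is a convex combination of the signed versions of the result. Hence, as in Bilu and Linial (2006),

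$$\|D\|_2\le4\sup\{u^TDv:u,v\text{ dyadic}\}.\tag{A.2}$$

Let $1\le s\le8p$ and $\omega\ge1$ be powers of two. A *pattern* consists of dyadic vectors $u,v$, a set $S$ of at most $s$ integers in $(-p,p)$, and *caps* $\tau_h$, $h\in S$. The caps are powers of two with $\tau_h\ge\omega/s$ and $\sum_h\tau_h\le3\omega$. Put $\mu_i=u_i^2$, $\nu_j=v_j^2$, and

$$\mathcal E=\{(i,j):j-i\in S,\ 0<\mu_i,\nu_j\le\tau_{j-i}\},\qquad W=\big(u_iv_jI\{(i,j)\in\mathcal E\}\big)_{p\times p}.$$

We write $\mu(I)=\sum_{i\in I}\mu_i$, and similarly for other weights.

**Proposition 1.** *With the supremum taken over all patterns, $\mathrm E\sup\langle W,Z\rangle\le C\sqrt{s+\omega L}$ for an absolute constant $C$.*

Equal caps and dyadic rounding give (1.4). The proof draws on several earlier ideas. Green (2005) counts sets with small sumset by separating their additive type from their free parameters. Alon and Pham (2025) cover sumsets by sampling. Our greedy step is in the spirit of Kleitman and Winston (1982), and our rank estimate adapts the design matrix argument of Barak et al. (2011).

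**Proof of Proposition 1.** Put $Q=s+L$, $H=s+\omega L$ and $T=2\log_2s$, so that $T\le C\log Q\le CL$.

*Step 1: cores.* Regard $e=(i,j)\in\mathcal E$ as a triple of vertices from three disjoint classes: the row $i$, the column $j$ and the lag $j-i$. Give it weight $w_e=\mu_i\nu_j$. Give a vertex $x$ the mass $\phi_x=\mu_i$, $\nu_j$ or $1/s$, according to its class. For $\mathcal F\subset\mathcal E$, let $d_{\mathcal F}(x)$ be the total weight of the triples of $\mathcal F$ containing $x$.

For $t\ge0$, let $\mathcal E_t$ be the largest $\mathcal F$ all of whose vertices satisfy

$$d_{\mathcal F}(x)\ge2^{-t}\phi_x,\qquad \phi_x\ge2^{-t}/s.\tag{A.3}$$

It exists because (A.3) is preserved under unions. The sets $\mathcal E_t$ increase to $\mathcal E$, and $\mathcal E_t$ contains every triple of $\mathcal E$ whose three vertices occur in $\mathcal E_t$. Let $A_t,B_t,S_t$ be its rows, columns and lags, and let $W_t$ be the restriction of $W$ to it. Take $\mathcal E_{-1}=\emptyset$. Let $N_t$ be the set of vertices that occur in $\mathcal E_t$ but not in $\mathcal E_{t-1}$, and put $V_t=\|W_t-W_{t-1}\|_F^2$.

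For $t\ge1$, we obtain $\mathcal E_{t-1}$ from $\mathcal E_t$ by repeatedly deleting all triples at a vertex $x$ that violates (A.3) at level $t-1$. Each such $x$ lies in $N_t$. If the first condition fails, the weight deleted is at most $2^{1-t}\phi_x$. If the second fails, it is at most $2^{1-t}\nu(i+S)/s$ for a row and $2^{1-t}\mu(j-S)/s$ for a column. The masses sum to at most 3, and $\sum_i\nu(i+S)$ and $\sum_j\mu(j-S)$ are at most $s$. Since $V_0\le1$,

$$\sum_{t\ge0}2^tV_t\le11.\tag{A.4}$$

Steps 2–4 construct a self-delimiting binary message, in stages $t=0,\dots,T$. A receiver who knows only $p,s,\omega$ can recover $W_0,\dots,W_t$ from the stages up to $t$. If stage $t$ uses $c_t$ bits, we call $\sum_t2^{-t}c_t$ the *cost*. We show that the cost is at most $CH$.

*Step 2: reduction modulo a prime.* By (A.3), $|A_T|,|B_T|\le s^3$. Consider the nonzero integers $i-i'$, $j-j'$, $h-h'$ and $j-i-h$, with $i,i'\in A_T$, $j,j'\in B_T$ and $h,h'\in S_T$. Together they have at most $Cs^7L$ prime divisors, so some prime $P\le Q^C$ divides none of them. Send $P$ first.

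Reduction modulo $P$ is injective on each of the three sets and creates no new relation $j-i=h$. In Step 3 we identify $A_T,B_T,S_T$ with their residues and restrict $\mu,\nu$ to $A_T,B_T$. A residue takes $C\log Q$ bits.

*Step 3: sending the residues.* At stage $t$, put $K=2^t$ and let $m$ be the least power of two exceeding $C_0K\sqrt Q$. For $j\in\mathbb Z_P$, let

$$I_j=\{i\in A_T:j-i\in S_T,\ \mu_i\le\tau_{j-i}\}.$$

Set $\hat\mu_i=\mu_i$ if $\mu_i\ge1/m$. Otherwise, independently, set $\hat\mu_i=1/m$ with probability $m\mu_i$ and $\hat\mu_i=0$ with the remaining probability. By Bernstein's inequality, a given set $I$ violates

$$|\hat\mu(I)-\mu(I)|\le\frac{\mu(I)}2+\frac1{16K}\tag{A.5}$$

with probability at most $2e^{-cm/K}$. For large $C_0$ we can therefore fix $\hat\mu$ so that (A.5) holds for $\mathbb Z_P$ and for all the sets $I_j$ and $j-S_T$. Its total mass is then at most 2, so it has at most $2m$ support points. Send $\hat\mu$ in $Cm\log Q$ bits. List its support by decreasing weight, breaking ties by residue.

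We maintain a set $F\subset S_T$ of announced lags, which starts empty and is kept from stage to stage. As long as some $j$ has $\hat\mu(I)>1/(4K)$, where $I=I_j\setminus(j-F)$, we perform the following round.

Take the largest $r\ge0$ such that $I$ contains at least $r/(16K)$ of the first $r$ listed points, and let $I'$ consist of these points of $I$. Any initial segment of the list, of length $q$, contains at most $q/(16K)$ points of $I\setminus I'$. Summation by parts gives $\hat\mu(I\setminus I')\le1/(8K)$, so $\hat\mu(I')>1/(8K)$. Send $j$, $|I'|$, and $I'$ as a subset of the first $16K|I'|$ positions. This takes $C\log Q+C(t+1)|I'|$ bits. Add the $|I'|$ new lags $j-I'$ to $F$.

Let $F_t$ be the set of lags added at stage $t$. Since $\hat\mu_i\le\tau_{j-i}+1/m$ on $I'$, the stage has at most $8K\{\tau(F_t)+s/m\}$ rounds. The $F_t$ are disjoint, so the cost so far is at most

$$C\{(T+1)\sqrt Q\log Q+\omega\log Q+s\}\le CH.$$

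When the rounds of stage $t$ end, the receiver can form

$$B_t^*=\{j:\hat\mu(j-F)\ge3/(16K)\}.$$

If $j\in B_t$, then $\mu(I_j)\ge1/K$ by (A.3) and $\hat\mu(I_j)\ge7/(16K)$ by (A.5). The stopping rule then gives $j\in B_t^*$. Conversely, (A.5) shows that each $j\in B_t^*$ has $\mu(j-S_T)\ge1/(12K)$. Thus

$$\sum_t2^{-t}|B_t^*|\le24\sum_j\mu(j-S_T)\le24s.$$

Send $B_t$ as a subset of $B_t^*$, in $|B_t^*|$ bits. For each $j\in B_t$, send the sign of $v_j$ and the nonnegative integer $\log_2(Ks\nu_j)$. The cost of these values is at most

$$C\sum_j\ \sum_{t:\,2^ts\nu_j\ge1}2^{-t}\log(2^{t+1}s\nu_j)\le C\sum_js\nu_j\le Cs.$$

Send $A_t$ and the values of $u$ on it in the same way, with rows and columns interchanged.

By (A.3), every $h\in S_t$ satisfies $\sum_{i\in A_t,\,i+h\in B_t}\mu_i\nu_{i+h}\ge1/(Ks)$. The receiver knows which residues have this property, and there are at most $Ks$ of them. Hence $S_t$ takes $Cs(t+1)$ bits. Its caps take $C\sum_h\log(2s\tau_h/\omega)\le Cs$ bits. The cost of both is $O(s)$.

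*Step 4: lifting to the integers.* The receiver now knows $\mathcal E_t$ modulo $P$ and, by induction, the integer values of the vertices of $\mathcal E_{t-1}$. The values of the vertices in $N_t$ solve the linear system

$$\text{column}-\text{row}-\text{lag}=0,$$

with one equation for each $e\in\mathcal E_t$. Let $r_t$ be the dimension of its real solution set. Some $r_t$ coordinates determine the solution. Send the values of the lexicographically first such set of coordinates, in $Cr_tL$ bits.

To bound $r_t$, let $a_e\in\mathbb R^{N_t}$ be the coefficient vector of equation $e$. Then $r_t$ is the nullity of $G=\sum_ew_ea_ea_e^T$. The diagonal entries of $G$ are $d(x)=d_{\mathcal E_t}(x)$. Two vertices lie in at most one triple, so each off-diagonal entry is $0$ or $\pm w_e$. Scale $G$ to have unit diagonal and subtract the identity. The result has eigenvalue $-1$ with multiplicity $r_t$, so its squared Frobenius norm gives

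$$r_t\le2\sum_{e\in\mathcal E_t}\ \sum_{\{x,y\}\subset e\cap N_t}\frac{w_e}{d(x)}\cdot\frac{w_e}{d(y)}.$$

For a triple $(i,j,h)$, (A.3) gives $w_e/d(j)\le K\mu_i\le K\tau_h$ and $w_e/d(i)\le K\nu_j\le K\tau_h$. Also $\sum_{e\ni x}w_e/d(x)=1$. Group the row–column pairs by their row and the other pairs by their lag. This yields

$$r_t\le2K\Big(\sum_{\text{rows }i\in N_t}\mu_i+2\sum_{\text{lags }h\in N_t}\tau_h\Big).$$

The $N_t$ are disjoint, so $\sum_t2^{-t}r_t\le2+12\omega$. This step costs $O(\omega L)$, and the message is complete.

*Step 5: chaining.* The cumulative lengths $\ell_t=c_0+\cdots+c_t$ satisfy $\sum_{t\le T}2^{-t}\ell_t\le CH$. A message of length $\ell$ that ends at stage $t$ determines $\Delta=W_t-W_{t-1}$. Let $\xi$ be the supremum of $|\langle\Delta,Z\rangle|/(\|\Delta\|_F\sqrt\ell)$ over all messages with $\Delta\ne0$. Then $\Pr(\xi>y)\le\sum_{\ell\ge1}2^{\ell+1}e^{-y^2\ell/2}$, so $\mathrm E\xi\le C$. By (A.4) and the Cauchy–Schwarz inequality, every pattern satisfies

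$$\langle W_T,Z\rangle\le\xi\sum_{t\le T}\sqrt{V_t\ell_t}\le C\xi\sqrt H.$$

It remains to treat $W-W_T$, whose squared Frobenius norm is at most $11/s^2$ by (A.4). At most $2s^2$ of its nonzero entries have $\max(\mu_i,\nu_j)>1/s$. They contribute at most $\sqrt{22}\max|Z_{ij}|$, which has mean $O(\sqrt L)$.

On the other entries the caps impose no restriction. These entries therefore form a matrix $Y=(u'v'^T)_S-(u''v''^T)_{S_T}$, where the four vectors are restrictions of $u$ and $v$. For fixed $(S,S_T)$, the supremum of $\langle Y,Z\rangle$ is at most $\|Z_S\|_2+\|Z_{S_T}\|_2$, so its mean is $O(\sqrt Q)$ by (A.1). This supremum is a $(\sqrt{11}/s)$-Lipschitz function of $Z$, and there are at most $(2p)^{2s}$ pairs $(S,S_T)$. By Gaussian concentration, maximizing over the pairs adds $O(\sqrt L)$ to the mean. ∎

The next lemma transfers such bounds to covariance estimation. Estimating the links of a chain separately is an idea used by Bartl and Mendelson (2025). Here we also truncate the singular values of each link.

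**Lemma 1.** *Let $\mathcal C$ be a compact set of covariance matrices of spectral norm at most $B$. Let $\mathcal W$ be a subset of the Frobenius unit ball containing $0$, and put $g=\mathrm E\sup_{\mathcal W}\langle W,Z\rangle$. There is an estimator $\hat\Sigma\in\mathcal C$ such that, for each $\Sigma\in\mathcal C$, with probability at least $1-1/p$,*

$$\sup_{\mathcal W}|\langle W,\hat\Sigma-\Sigma\rangle|\le CB(g+\sqrt L)/\sqrt n.$$

**Proof.** The majorizing measure theorem (Talagrand (2014)) provides maps $\pi_k:\mathcal W\to\mathcal W$, each taking at most $2^{2^k}$ values, such that $\sup_W\sum_k2^{k/2}\|W-\pi_kW\|_F\le Cg$. Let $k_0$ be the least integer with $2^{k_0}\ge L$. Each $W$ is the sum of the links $\Delta_{k_0}=\pi_{k_0}W$ and $\Delta_k=\pi_kW-\pi_{k-1}W$, $k>k_0$. They satisfy $\sum_k2^{k/2}\|\Delta_k\|_F\le C(g+\sqrt L)$.

For a link $\Delta$ of level $k$, put $\theta=\|\Delta\|_F\sqrt{2^k/n}$. Obtain $\Delta'$ by setting to zero the singular values of $\Delta$ above $\|\Delta\|_F\sqrt{n/2^k}$. The nuclear norm of $\Delta-\Delta'$ is at most $\theta$. The standard tail bound for Gaussian quadratic forms is

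$$\Pr\big\{|\langle\Delta',\Sigma^*-\Sigma\rangle|>CB(\|\Delta'\|_F\sqrt{x/n}+\|\Delta'\|_2\,x/n)\big\}\le2e^{-x}.$$

Take $x=2^{k+2}$. Level $k$ has at most $2^{2^{k+1}}$ links. Hence, with probability at least $1-1/p$, all links satisfy $|\langle\Delta',\Sigma^*-\Sigma\rangle|\le C_1B\theta$.

Let $\hat\Sigma$ be a measurably selected member of $\mathcal C$ that satisfies these inequalities in place of $\Sigma$, or a fixed member if there is none. On the event above, $|\langle\Delta,\hat\Sigma-\Sigma\rangle|\le(2C_1+2)B\theta$ for every link. Summing along the chain proves the lemma. ∎

**Proof of Theorem 1.** We begin with the upper bounds. Matrices in $\mathcal U(b)$ have spectral norm at most $\rho+2M_0$, so the exceptional event of Lemma 1 contributes $O(1/n)$ to the risk. Write $\bar b_k=\sum_{j>k}b_j$, and let $k_*$ attain the minimum in $R(b)$.

For (1.1), apply Lemma 1 and (A.1) to the matrices $(uv^T)_S$, with $\|u\|_2,\|v\|_2\le1$ and $S=\{-k_*,\dots,k_*\}$. The other diagonals of $\hat\Sigma-\Sigma$ contribute at most $4\bar b_{k_*}$ to its norm.

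For (1.2), let $s$ and $\omega$ be the least powers of two with $s\ge4k_*+1$ and $\omega\ge4\kappa+1$. Apply Lemma 1 to $\mathcal U(b)$ and the matrices of Proposition 1, and put $D=\hat\Sigma-\Sigma$.

Enumerate the signed lags as $h_1=0,h_2,h_3,\dots$, so that $d_k=\max_i|D_{i,i+h_k}|$ is nonincreasing for $k\ge2$. At most $4(j-1)$ nonzero lags have a maximum above $2b_j$. Hence $d_k\le2b_{\lceil(k-1)/4\rceil}$ for $k\ge2$. Moreover, $b_j\le\lambda\kappa/j$ whenever $j>\kappa$. It follows that

$$\sum_{k>s}d_k\le8\bar b_{k_*},\qquad d_k\le16\lambda\kappa/k\quad\text{for }k>\omega.\tag{A.6}$$

Let $u,v$ be dyadic, with decreasingly ordered magnitudes $u_{[r]},v_{[r]}$, extended by zeros. Take $S=\{h_k:k\le s\}$ and

$$\tau_{h_k}=\max\{u_{[\lceil k/\omega\rceil]}^2,\ v_{[\lceil k/\omega\rceil]}^2,\ \omega/s\}.$$

The caps sum to at most $3\omega$, so this is a pattern. Let $W$ be its matrix.

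If $u_i$ has rank $r$ and $u_i^2>\tau_{h_k}$, then $k>r\omega$. By (A.6) and the rearrangement inequality, the entries whose row violates its cap contribute at most

$$16\lambda\kappa\sum_{r,l\ge1}\frac{u_{[r]}v_{[l]}}{r\omega+l}\le\frac{16\pi\lambda\kappa}{\sqrt\omega}$$

to $|u^TDv|$. The last step is Hilbert's inequality $\sum_{q,l}x_qy_l/(q+l)\le\pi\|x\|_2\|y\|_2$, applied to $x_q=u_{[\lceil q/\omega\rceil]}/\sqrt\omega$ and $y_l=v_{[l]}$. The same bound holds for columns. Therefore

$$|u^TDv|\le|\langle W,D\rangle|+8\bar b_{k_*}+32\pi\lambda\sqrt\kappa.$$

On the event of Lemma 1, the first term is at most $C\sqrt{(s+\omega L)/n}$ for all patterns at once. Now (A.2) gives the upper bound in (1.2).

For (1.3), choose $C_2$ so that $\max|\sigma^*_{ij}-\sigma_{ij}|\le C_2\lambda$ with probability at least $1-p^{-8}$, and threshold at $2C_2\lambda$. On this event each entry has error at most $C\min(|\sigma_{ij}|,\lambda)$, and summing down a column gives the bound. The fourth moment of the $\ell_1$ error is $O(p^5)$, so the complementary event contributes $O(1/n)$.

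We turn to the lower bounds. Rescaling changes the rates only by constant factors, so assume $\rho=2$. We use $\Sigma=I+\Theta$ with $\Theta$ symmetric and $\|\Theta\|_2\le1/2$. In each construction a small constant $\epsilon$ ensures this norm bound. The Kullback–Leibler divergence between two such samples is at most $Cn\|\Theta-\Theta'\|_F^2$.

*(a)* Fano's lemma for the $p$ matrices $\Theta=\epsilon\lambda e_je_j^T$ gives the bound $c\lambda^2$ in (1.1)–(1.3).

*(b)* If $\sum b_h^2\le1/n$, put $a_h=b_h$. Otherwise put $a_h=\min(b_h,t)$, with $t$ chosen so that $\sum a_h^2=1/n$. In the latter case let $k=\#\{h:b_h\ge t\}$. Then $\sum a_h=kt+\bar b_k$ and $\sum a_h\ge1/(nt)$. In both cases, therefore,

$$\Big(\sum_ha_h\Big)^2\ge\tfrac12\min_k(k/n+\bar b_k^2).$$

Set $\Theta_{ij}=\Theta_{ji}=\epsilon\theta_ia_{|i-j|}$ for $i$ even and $j$ odd, with $\theta_i=\pm1$. Then $\Sigma\in\mathcal K(b)$. Let $y$ be the indicator of the odd indices. For even $i$, the coordinate $(\Sigma y)_i$ has sign $\theta_i$ and, by monotonicity, magnitude at least $\epsilon\sum a_h/4$. Changing one sign gives divergence $O(\epsilon^2)$. Apply Assouad's lemma to $p^{-1}\|(\hat\Sigma-\Sigma)y\|_2^2\le\|\hat\Sigma-\Sigma\|_2^2$. Together with (a), this gives the bound $cR(b)$ in (1.1) and (1.2).

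*(c)* We next obtain the term $\kappa\lambda^2$. By (a) we may assume $\kappa\ge2$. Let $k$ attain $\kappa$ and put $\beta=\min(b_k,\lambda)$, so that $k\beta=\kappa\lambda\le M_0$.

If $k\ge\kappa L$, then $j/n\ge\kappa\lambda^2/2$ for $j\ge k/2$, and $\bar b_j\ge\kappa\lambda/2$ for $j<k/2$. In this case (b) suffices.

Otherwise $k\le M_0\sqrt{pL}$. Put $a=\lfloor\lambda/\beta\rfloor$ and $r=\lfloor\kappa/2\rfloor$, so that $2ar\le k$. Inside $\{a+1,\dots,p\}$, form $r$ disjoint groups, each consisting of $\lceil p^{1/3}\rceil$ disjoint intervals of length $a$. Choose one interval from each group, independently and uniformly. Set $\Theta_{ij}=\Theta_{ji}=\epsilon\beta$ when $i\le a$ and $j$ lies in a chosen interval. At most $2ar\le k$ lags are used, so $\Sigma\in\mathcal U(b)$.

Let $y$ be the normalized indicator of $\{1,\dots,a\}$. On each group, $\Sigma y$ is supported on the chosen interval and has squared norm $\epsilon^2\beta^2a^2\ge\epsilon^2\lambda^2/4$. Changing one choice gives divergence $O(\epsilon^2L)$. Condition on the other choices and apply Fano's lemma. Each group then contributes at least $c\lambda^2$ to the Bayes risk of estimating $\Sigma y$. Summing over the $r$ groups completes the proof of (1.2).

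*(d)* For (1.3), perturb only the first row and column. Form $\lfloor\sqrt p\rfloor$ disjoint groups of $\lceil p^{1/3}\rceil$ off-diagonal positions. Place one entry $\epsilon\min(b_k,\lambda)$ uniformly in group $k$. The argument of (c) bounds the expected $\ell_1$ error of the first column below by $c\sum_{k\le\sqrt p}\min(b_k,\lambda)$. For $k>\sqrt p$ we have $b_k\le M_0/\sqrt n$. Assouad's lemma for the separate family $\Theta_{1,k+1}=\pm\epsilon b_k$, $k>\sqrt p$, therefore gives $c\sum_{k>\sqrt p}b_k$. Jensen's inequality and (a) complete the proof. ∎

**Proof of Theorem 2.** Again take $\rho=2$.

(i) The choice $\lambda_1=0$ is simple thresholding, so the upper bound follows from (1.3).

For the lower bound, put $\gamma=\alpha/(2\alpha+2)$, $k=\lceil\lambda^{-1/(\alpha+1)}\rceil\le2p^{1/2-\gamma}$ and $\beta=\epsilon\lambda$, with $\epsilon$ small. Let $\Sigma_1$ be $I$ with the entries $\sigma_{ij}=\sigma_{ji}$, $i\le k<j\le2k$, changed to $\beta$. Then $\Sigma_1\in\mathcal K(b)$. Let $F(t)=\Pr_I(|\sigma^*_{12}|\ge t)$.

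For the sample of one correlated pair, the likelihood ratio has second moment $(1-\beta^2)^{-n}\le p^{2\epsilon^2}$ under $I$. Each diagonal contains at most $k$ such pairs. By the Cauchy–Schwarz inequality, a changed entry survives under $\Sigma_1$ with probability at most

$$\min\{p^{\epsilon^2}F(\lambda_2)^{1/2},\ pF(\lambda_1)+kp^{\epsilon^2}F(\lambda_1)^{1/2}\}.$$

Suppose that $F(\lambda_2)\le p^{-\gamma}$ or $F(\lambda_1)\le1/(16p)$. Then this probability is at most $1/8$. Since $\mathrm E(\sigma^*_{ij})^2\le2\beta^2$, each changed entry has $\mathrm E|\hat\sigma^{double}_{ij}|\le\beta/2$. Averaging over the $k\times k$ block shows that the risk at $\Sigma_1$ is at least $k^2\beta^2/4\ge c(L/n)^{2\gamma}$.

Otherwise take $\Sigma=I$ and $2\le j\le p/2$. The diagonal through $(1,j)$ contains at least $p/5$ disjoint pairs avoiding $\{1,j\}$. With probability at least $1-e^{-1/80}$, and independently of $\sigma^*_{1j}$, one of them reaches $\lambda_1$. Hence $\mathrm E(\hat\sigma^{double}_{1j})^2\ge cF(\lambda_2)/n$. Summing over $j$, the risk at $I$ is at least $cp^{1-\gamma}/n\ge c(L/n)^{2\gamma}$.

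(ii) Choose a rational $0<\delta<\min(1,\alpha/2)$ with $\alpha/(\alpha+1-\delta)<\alpha/(\alpha+1)+\epsilon_0$. Let $r\ge2/\alpha$ be a large fixed integer for which $d=\delta r$ is an integer. Put

$$q=\big\lceil n^{1/\{2r(\alpha+1-\delta)\}}\big\rceil,\qquad k=q^r,\qquad N=\lfloor p/(rq)\rfloor.$$

Then $k^2/N\le C_rp^{-\alpha/(4+2\alpha)}$. Draw $x$ uniformly from $\{1,\dots,N\}^r$, and let

$$A=\{z^Tx:z\in\{1,\dots,q\}^r\}\subset\{1,\dots,p\}.$$

Condition on $|A|=k$, an event of probability at least $1-k^2/N\ge1/2$. The set $A$ has at most $2^rk$ differences. Hence $\Sigma_A=I+\beta1_A1_A^T$ belongs to $\mathcal U(b)$ for $\beta=c_1k^{-\alpha-1}$, where $c_1=\min(1/2,M2^{-r(\alpha+1)})$.

A $d$-dimensional subspace contains at most $q^d$ points of $\{1,\dots,q\}^r$. Thus, for a fixed $k$-set $A'$, the event $|A\cap A'|>q^d$ requires $d+1$ linearly independent points $z$ to be mapped into $A'$. Its conditional probability is at most $\zeta=2(k^2/N)^{d+1}$. Under $N(0,I)$, the likelihood ratios of $\Sigma_A$ and $\Sigma_{A'}$ for one observation have covariance

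$$\chi(A,A')=(1-\beta^2|A\cap A'|^2)^{-1/2}-1\le\beta^2|A\cap A'|^2.$$

This is always at most $1/4$, and it is at most $1/(4n)$ when $|A\cap A'|\le q^d$.

We now use the correlation argument of Feldman et al. (2017). Fix a query $f$ and put $\Delta_A=\mathrm E_{\Sigma_A}f-\mathrm E_If$. Suppose that $\mathrm E_If$ is an inadmissible answer under $\Sigma_A$. Then, with $\bar f=\mathrm E_{\Sigma_A}f$,

$$\operatorname{Var}_If\le\bar f(1-\bar f)+|\Delta_A|\le2n\Delta_A^2.$$

Let $g$ be the probability that the answer is inadmissible and $\Delta_A>0$. If $g>0$, average the likelihood ratio over this event and apply the Cauchy–Schwarz inequality. The average of $\chi$ over independent pairs from the event is then at least $1/(2n)$. It is also at most $1/(4n)+\zeta/(4g)$, so $g\le n\zeta$. The same holds for $\Delta_A<0$.

Choose $r$ so large that $2n\zeta p^{c_0}\le1/2$ for all large $n$. Let the oracle return $\mathrm E_If$ whenever this is admissible, and the true mean otherwise. For each value of the algorithm's random seed, its outputs under $I$ and under $\Sigma_A$ coincide with probability at least $1/2$ over $A$. Since $\|\Sigma_A-I\|_2=\beta k$, the risk at $I$ or at some $\Sigma_A$ is at least $(\beta k)^2/8\asymp n^{-\alpha/(\alpha+1-\delta)}$. The choice of $\delta$ gives the claim. ∎
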